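# Computational Limits for Rectangular Spiked Matrix Models with Trace-Ensemble Noise: Optimality of Orthogonal AMP up to Linear Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational limits of estimating a rank-one spike in an $N\times M$ matrix with rotationally invariant noise from a trace ensemble, for $M$ proportional to $N$. A recent replica analysis predicts regimes in which orthogonal approximate message passing (OAMP) falls short of the Bayes error, and it is conjectured that no efficient algorithm closes this gap. We prove a low-degree form of the conjecture at degree linear in $N$. The signals have bounded i.i.d. entries, and the noise has a $C^2$ potential and a bounded, concentrated spectrum. For every $\varepsilon>0$ there is $c>0$ such that, for large $N$, no polynomial of degree $cN$ in the singular vectors of the data improves by more than $\varepsilon$ on the error given by the OAMP state evolution with infinitesimal side information. The coefficients may depend arbitrarily on the singular values and on $cN$ revealed entries of each signal. This class contains all polynomials of degree $cN/2$ in the data, and it implements exact PCA and any spectral denoiser at constant degree. The result holds at every signal-to-noise ratio, without a stability assumption. The proof shows that two units of degree are worth at most one OAMP iteration.

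## I. Introduction

Recovering a low-rank signal from a large noisy matrix raises two questions: how small the error can be made, and how small it can be made by a feasible computation. We study the second question for the rectangular spiked model
$$Y=\frac{\lambda}{N}uv^\top+Z,\qquad u\in\mathbb R^N,\quad v\in\mathbb R^M, \tag{1}$$
where the noise $Z$ is rotationally invariant (RI) and may have dependent entries.

For Gaussian noise, the Bayes error in (1) is known [3]. For RI noise from a trace ensemble, replica predictions were first obtained in the symmetric model [4], [5]. Dudeja, Liu and Ma [6] adapted orthogonal approximate message passing (OAMP) [7] to that model and proved it optimal within a class of algorithms with a fixed number of iterations. Chen, Liu and Ma [2] constructed OAMP for (1) and established its state evolution (SE). Chen, Skerk, Barbier, Camilli, Ma and Zhang [1] then derived the replica saddle point equations for (1) and identified them with the SE fixed point equations. They exhibited a regime in which OAMP stops at a fixed point other than the predicted Bayes-optimal one, and they left the nature of this hard phase open.

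A standard way to test whether such a phase is hard is to bound the performance of polynomials in the data, with degree $D$ as a proxy for running time roughly exponential in $D$ [8], [9]. For the spiked Wigner model, Montanari and Wein [10] showed that constant-degree polynomials do not beat AMP, and Sohn and Wein [11] located the weak recovery threshold at growing degree. The comparison with AMP was recently extended to degree $o(N^{1/60})$ by Li [12] and to degree $o(N)$ by Fu, Jones, Sohn and Wein [13].

Two obstacles arise for RI noise. The graph and cumulant expansions in these works use independent noise entries. Moreover, the natural algorithms for RI noise begin with a singular value decomposition (SVD), and hardness for polynomials in the entries need not exclude eigenvector methods [14]. It is therefore desirable to give the estimator the SVD for free.

*Contributions.* First, for bounded i.i.d. priors and a $C^2$ potential with concentrated spectrum, we prove that polynomials of degree $cN$ in the singular vectors, with arbitrary dependence on the singular values, do not beat the OAMP fixed point (Theorem 1). Second, we derive this from a sign-invariant correlation inequality that holds at every strict barrier of the SE (Theorem 2). Third, we show that every such noise ensemble has a nearly maximal statistical-to-computational gap for suitable priors and signal strength (Corollary 1). The proof uses no graph expansion. An exact projection splits each polynomial estimator into the analogues of the trace-free and divergence-free parts of OAMP, and this permits an induction on the degree in which errors do not accumulate.

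*Status of the Results.* All statements below are proved, and none relies on a replica prediction. Reading linear degree as exponential time is the usual low-degree heuristic, not a theorem. That OAMP attains its SE is proved in [2], under the regularity assumptions made there.

*Organization.* Section II collects facts on the orthogonal group. Section III defines the model, the estimators and the SE. Section IV states the results and Section V proves them. Technical proofs are in the Appendices.

## II. Preliminaries on the Orthogonal Group

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For the probability law in force, $\langle F,G\rangle=\mathbb E\,F\cdot G$ and $\|F\|^2=\langle F,F\rangle$. The constant $C$ is independent of $N$ and may change from line to line. A polynomial on a product of orthogonal groups is the restriction of a polynomial in the matrix entries. Its degree is the least possible total degree, and negative degree means that it is zero.

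*Generators.* For skew-symmetric $A$ and $P\in\mathbb O(m)$, let $L_AF(P)=\frac{d}{dt}F(e^{tA}P)|_{t=0}$. Write $L_{jk}$ when $A=e_ke_j^\top-e_je_k^\top$. Then $[L_{ij},L_{jk}]=L_{ik}$ for distinct indices. We use the metric in which the $L_{jk}$, $j<k$, are orthonormal. The gradient $\nabla F=(L_{jk}F)_{j<k}$ and the Casimir operator $\mathcal C=-\sum_{j<k}L_{jk}^2$ act componentwise.

*Representations.* Let $m>2D+2$. We use the following facts [15].

- The polynomials of degree at most $D$ on $\mathbb O(m)$ form the sum of the isotypic components indexed by partitions $\kappa$ with $|\kappa|\le D$. On a product of groups, the sizes add.
- On the component $\kappa$, $\mathcal C$ equals $(m-1)|\kappa|+2\sum_{\square\in\kappa}c(\square)\le 2mD$, where $c(\square)$ is the column index minus the row index of the box.
- The product $V_\kappa\otimes\mathbb R^m$ is the sum of the irreducibles obtained by adding a box to $\kappa$ or removing one.

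*The Contraction Operator.* For an $\mathbb R^m$-valued polynomial $f$, set $(\Omega f)_j=\sum_kL_{jk}f_k$. This definition is independent of the orthonormal basis. Since $L_A(P^\top f)=P^\top(L_A-A)f$, we have
$$2\Omega f=\mathcal Cf+(m-1)f-P\,\mathcal C(P^\top f). \tag{2}$$
Thus $\Omega$ equals $-c(\square)$ where a box is added and $m-1+c(\square)$ where a box is removed. Up to a shift and a sign, it is the Jucys–Murphy element of [16]. In degree at most $D$, its spectrum lies within distance $D$ of $\{0,m-1\}$. The same holds for the operator built from the action of a subgroup $\mathbb O(E)$, with $\dim E$ in place of $m$, if $\dim E>2D+2$.

Let $\mathbb B$ be the spectral projection of $\Omega$ onto the cluster near $m-1$, and let $\mathbb A=1-\mathbb B$. Neither increases the degree.

**Lemma 1.** *If $\deg f\le D$, then $\deg(P^\top\mathbb Bf)\le D-1$. If $\deg(P^\top f)\le D-1$, then $\deg\mathbb Af\le D-2$. This also holds for the total degree when $f$ depends on a second orthogonal matrix.*

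*Proof.* The entries of $f$ transform according to $\kappa$, and those of $P^\top f$ according to the summand $\kappa'$ of $V_\kappa\otimes\mathbb R^m$. On the range of $\mathbb B$ we have $|\kappa'|=|\kappa|-1$. On the range of $\mathbb A$ we have $|\kappa|=|\kappa'|-1$. The type in the second matrix is unchanged. ∎

Under Haar measure $\mathbb B$ is an orthogonal projection, and we then call it $\Pi$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $K\in\mathbb O(m)$ and $K'\in\mathbb O(m')$ be independent Haar matrices, with $m\le m'\le Cm$. Consider polynomials in $(K,K')$ of degree $o(m)$, and let $\Pi,\Pi'$ be the two projections.*

*(a) For every subspace $E\subset\mathbb R^m$, $\|\mathrm{Proj}_E\,\Pi\|_{\rm op}^2\le \dim E/m+o(1)$.*

*(b) Suppose $\Pi h=0$ and $\Pi'h'=0$, and let $b=(K^\top h,K'^\top h')$. For every fixed symmetric block matrix $G$ with $\|G\|_{\rm op}\le C$,*
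$$\langle b,Gb\rangle=\frac{\operatorname{Tr}G_{11}}{m}\|h\|^2+\frac{\operatorname{Tr}G_{22}}{m'}\|h'\|^2+o(\|b\|^2).$$

*Two Analytic Inequalities.* Give $\mathbb O(m)$ a density proportional to $e^{-H}$ with $\operatorname{Hess}H\le Cm$. The adjoint of the gradient is $\nabla^*X=-\operatorname{div}X+\nabla H\cdot X$. The integrated Bochner formula [17] reads
$$\mathbb E(\nabla^*X)^2=\mathbb E\big[\operatorname{Tr}\big((\nabla^{\rm LC}X)^2\big)+(\operatorname{Ric}+\operatorname{Hess}H)(X,X)\big].$$
Here $\operatorname{Ric}=(m-2)/2$. The Levi-Civita derivative $\nabla^{\rm LC}X$ differs from $\nabla X$ by $O(\sqrt m)|X|$, and for $X=\nabla F$ it is the symmetrization of $\nabla\nabla F$. Hence
$$\|\nabla^*\nabla F\|^2\le\|\nabla\nabla F\|^2+Cm\|\nabla F\|^2,\qquad \|\nabla^*X\|^2\le2\|\nabla X\|^2+Cm\|X\|^2. \tag{3}$$
The same curvature gives a logarithmic Sobolev constant $O(1/m)$ on each connected component. Hypercontractivity [17] and the Casimir bound then yield, for Haar measure on $\mathbb O(N)\times\mathbb O(M)$ with $N\le M\le CN$,
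$$(\mathbb E|F|^4)^{1/4}\le C^{1+\deg F}\|F\|. \tag{4}$$

## III. The Rectangular Spiked Model and Its Estimators

We consider (1) with $\lambda>0$, $N\le M$ and $M/N\to\alpha\in[1,\infty)$. The variables $u,v,Z$ are independent and satisfy two assumptions.

**(M1)** The entries of $u$ and $v$ are i.i.d. with laws $\pi_{\mathsf u}$ and $\pi_{\mathsf v}$. These laws have bounded support and unit second moment, and are not point masses.

**(M2)** The density of $Z$ is proportional to $\exp(-\frac N2\operatorname{Tr}V(ZZ^\top))$, with $V\in C^2([0,\infty))$. There are a constant $C_0$ and a law $\mu$ such that, for every $\delta>0$ and outside an event of exponentially small probability in $N$, $\|Z\|_{\rm op}\le C_0$ and the empirical spectral law of $ZZ^\top$ is within Lévy distance $\delta$ of $\mu$.

The concentration in (M2) is the standard behaviour of a confining log-gas [18, Sec. 2.6]. It holds, for example, for nonconstant polynomial $V$ with positive leading coefficient. We require neither convexity of $V$ nor connectedness of the support of $\mu$.

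*Estimators.* Write $Y=P[\operatorname{diag}(\sigma),0]Q^\top$, where $(P,Q)\in\mathbb O(N)\times\mathbb O(M)$ is chosen uniformly among the SVDs of $Y$. For $\eta\in(0,1)$, let $U=\{1,\dots,\lfloor\eta N\rfloor\}$ and $\Xi=(\sigma,u_U,v_U)$. An estimator has *spectral degree at most $D$ with side information $\eta$* if its entries are polynomials of degree at most $D$ in $(P,Q)$ whose coefficients are arbitrary measurable functions of $\Xi$.

A polynomial of degree $d$ in $Y$ has spectral degree at most $2d$. The best rank-one approximation of $Y$ has spectral degree at most two. So do $\chi(YY^\top)$ and $\chi(YY^\top)Y$ for any function $\chi$. Any fixed number of OAMP steps with polynomial entrywise denoisers therefore has bounded spectral degree.

*State Evolution.* Let $\omega(y)=yV'(y^2)$, and let $\omega^{[1]}(y,z)=\frac{\omega(y)-\omega(z)}{y-z}$, extended continuously to the diagonal. Let $\nu_{\mathsf u}$ be the symmetric law of $\pm\sqrt\gamma$ for $\gamma\sim\mu$, and put $\nu_{\mathsf v}=\nu_{\mathsf u}+(\alpha-1)\delta_0$. Their masses are $\alpha_{\mathsf u}=1$ and $\alpha_{\mathsf v}=\alpha$. Define
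$$\mathcal D(y)=\begin{pmatrix}1+\lambda^2\int\omega^{[1]}(y,z)\,\nu_{\mathsf v}(dz)&-\lambda\omega(y)\\-\lambda\omega(y)&1+\lambda^2\int\omega^{[1]}(y,z)\,\nu_{\mathsf u}(dz)\end{pmatrix}.$$
Since $\omega(0)=0$, multiplication by $\mathcal D$ is a symmetric operator on $L^2(\nu_{\mathsf u})\oplus L^2(\nu_{\mathsf v})$, whose inner product we denote by $\langle\cdot,\cdot\rangle_\nu$. Lemma 4 shows that $\mathcal D\succeq0$.

Let $\mathbf 1_{\mathsf u}=(1,0)$ and $\mathbf 1_{\mathsf v}=(0,1)$, and identify $\rho\in(0,\infty)^2$ with a diagonal matrix. For $a\in\{\mathsf u,\mathsf v\}$, set
$$\mathcal E_a(\rho)=\frac{\langle\mathbf 1_a,(\mathcal D+\rho)^{-1}\mathbf 1_a\rangle_\nu}{\alpha_a},\qquad \Psi_a(\rho)=\frac1{\mathcal E_a(\rho)}-1-\rho_a,\qquad \Phi_a(r_a)=\frac1{\mathsf{mmse}_a(r_a)}-1-r_a .$$
Here $\mathsf{mmse}_a(s)$ is the minimum mean square error for $x\sim\pi_a$ given $\sqrt s\,x+z$, with $z\sim\mathcal N(0,1)$.

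In the notation of [1], $\mathcal D_{aa}(y)=1+\mathcal J_{aa}(y^2)$, $\mathcal D_{\mathsf{uv}}(y)^2=\mathcal J_{\mathsf{uv}}(y^2)$ and $r_a=\hat m_a$. The system $r=\Psi(\rho)$, $\rho=\Phi(r)$ is the saddle point system of [1, Result 2]. For a spectrum supported on one interval, [1, Sec. V] identifies it with the SE fixed point system of [2]. With Gaussian side information of signal-to-noise ratio $\tau>0$, the recursion is
$$\rho^t=\tau+\Phi(r^t),\qquad r^{t+1}=\tau+\Psi(\rho^t),\qquad r^0=(\tau,\tau). \tag{5}$$
The map $\Phi$ is nonnegative and nondecreasing because $\mathsf{mmse}'\le-\mathsf{mmse}^2$ [19]. By Lemma 4, $\Psi$ is nonnegative, nondecreasing and bounded. Hence $r^t$ increases to a fixed point $r(\tau)$, which is nondecreasing in $\tau$. The OAMP overlaps with infinitesimal side information are
$$m_a^{\rm alg}=\lim_{\tau\downarrow0}\big[1-\mathsf{mmse}_a(r_a(\tau))\big].$$

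## IV. Computational Results: Optimality of OAMP

**Theorem 1 (Optimality up to linear degree).** *Assume (M1) and (M2). For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$, every estimator $F\in\mathbb R^{N\times M}$ of spectral degree at most $cN$ with side information $c$ satisfies*
$$\frac1{NM}\mathbb E|uv^\top-F|^2\ge1-m_{\mathsf u}^{\rm alg}m_{\mathsf v}^{\rm alg}-\varepsilon .$$
*Vector estimators in the same class satisfy $\frac1N\mathbb E|u-f|^2\ge1-m_{\mathsf u}^{\rm alg}-\varepsilon$ and $\frac1M\mathbb E|v-f'|^2\ge1-m_{\mathsf v}^{\rm alg}-\varepsilon$.*

When the saddle point system has several solutions, the one selected by the SE thus limits the whole class, whichever solution maximizes the free entropy. The theorem follows from a stronger inequality that is insensitive to the global sign of the signal.

**Theorem 2 (Barriers of the state evolution).** *Assume (M1) and (M2). Let $r,\rho\in(0,\infty)^2$ satisfy*
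$$\Phi_a(r_a)<\rho_a,\qquad\Psi_a(\rho)<r_a,\qquad a\in\{\mathsf u,\mathsf v\}, \tag{6}$$
*and put $m_a=1-\mathsf{mmse}_a(r_a)$. For every $\varepsilon>0$ there are $\eta>0$ and sets $\mathcal G_N$ with $\mathbb P(\Xi\in\mathcal G_N)\to1$ and the following property. For every $D_N=o(N)$, all large $N$ and all $\Xi\in\mathcal G_N$, polynomials $f,f',F$ in $(P,Q)$ of degree at most $D_N$ satisfy*
$$\|u\cdot f\|^2\le(m_{\mathsf u}+\varepsilon)N\|f\|^2,\quad \|v\cdot f'\|^2\le(m_{\mathsf v}+\varepsilon)M\|f'\|^2,\quad \|u^\top Fv\|^2\le(m_{\mathsf u}m_{\mathsf v}+\varepsilon)NM\|F\|^2,$$
*where the norms are conditional on $\Xi$.*

**Corollary 1 (An unconditional gap).** *Assume (M2). For every sufficiently small $\lambda>0$ and every $\varepsilon>0$, there are priors satisfying (M1) and $c>0$ such that, for large $N$, the normalized Bayes error on $uv^\top$ is at most $\varepsilon$, while every estimator of spectral degree at most $cN$ with side information $c$ has normalized error at least $1-\varepsilon$.*

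The corollary is proved in Appendix C.

*The Gaussian Noise Setting.* For $V(\gamma)=\gamma$, the matrix $\mathcal D(y)$ has diagonal $(1+\alpha\lambda^2,1+\lambda^2)$ and off-diagonal entry $-\lambda y$. The fixed point equations reduce to $r_{\mathsf u}=\alpha\lambda^2m_{\mathsf v}$ and $r_{\mathsf v}=\lambda^2m_{\mathsf u}$ [2, Prop. 3]. Theorem 1 then gives the rectangular analogue of the lower bound in [13], for a larger class of estimators.

## V. Proof of the Computational Results

Fix $r,\rho$ as in (6) and integers $D_N=o(N)$. We may assume $D_N\to\infty$. The constant $\eta$ is chosen in Section V-E. We write most statements for $u$. The statements for $v$ follow by exchanging $(u,P,N)$ with $(v,Q,M)$.

### A. Conditioning and Typical Values

Regard $Z=Y-\lambda uv^\top/N$ as a function of $(Y,u,v)$, and define
$$H=\frac N2\operatorname{Tr}V(ZZ^\top),\qquad S=S_{\mathsf u}=-\partial_uH=\lambda V'(ZZ^\top)Zv,\qquad S_{\mathsf v}=-\partial_vH .$$
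Pad $u_U$ with zeros, and let $W=\{w\in\mathbb R^U:w\cdot u=0\}$ and $n=\dim W$. Revealing entries is a familiar device [20]. Here it supplies a known subspace $W$ of order $N$ dimensions that carries no signal.

Embed $\mathbb R^N$ and $\mathbb R^M$ in $\mathbb R^{N+M}$, and write $[\,\cdot\,]_{\mathsf u}$ and $[\,\cdot\,]_{\mathsf v}$ for the two components. Let $\tilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, and define $\tilde Z$ in the same way. For a pair $p=(p_{\mathsf u},p_{\mathsf v})$ of continuous functions, put
$$X[p]=p_{\mathsf u}(\tilde Y)u+p_{\mathsf v}(\tilde Y)v .$$

**Lemma 3.** *There are sets $\mathcal G_N$ with $\mathbb P(\Xi\in\mathcal G_N)\to1$, on which $\|Y\|_{\rm op}\le C$, with the following property. Condition on $\Xi\in\mathcal G_N$ and on any values, in the supports of the priors, of a set $J$ of at most $3D_N$ further entries of $(u,v)$. In each limit below, the probability of a deviation of fixed size is exponentially small in $N$, uniformly in the conditioning.*

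1. *$|u|^2/N\to1$, $|u_U|^2/|U|\to1$, and $N^{-1}\operatorname{Tr}\chi(\tilde Y)_{aa}\to\int\chi\,d\nu_a$ for continuous $\chi$. Also $N^{-1}X[p]\cdot X[p']$ tends to a constant $\langle\!\langle p,p'\rangle\!\rangle$.*
2. *$N^{-1/2}|u-S-X[\mathcal D\mathbf 1_{\mathsf u}]|\to0$, $u\cdot S/N\to0$, and $|S|^2/N\to\Gamma:=\lambda^2\int\omega^2d\nu_{\mathsf u}$.*
3. *The empirical law of $(u_i,S_i)$ tends to $\pi_{\mathsf u}\otimes\mathcal N(0,\Gamma)$ in Wasserstein-2 distance. Also $|\mathrm{Proj}_WS|^2/n\to\Gamma$ and $u_U\cdot S/N\to0$.*
4. *$N^{-1}\sum_i\epsilon_i^2\to0$. Here $\epsilon_i$ is the supremum of $|\partial_{u_i}^2H-\Gamma'|$ as $u_i$ alone varies over the convex hull of the support, and $\Gamma'=\lambda^2\iint\omega^{[1]}d\nu_{\mathsf u}d\nu_{\mathsf v}$.*

The proof is in Appendix B. For $v$, the constants $\Gamma$ and $\Gamma'$ are divided by $\alpha$.

From now on, $\mathbb E$ and $\|\cdot\|$ refer to such a conditional law. Unless stated otherwise, the coefficients of a polynomial are fixed by the conditioning. All $o(\cdot)$ terms are uniform over the conditioning and over polynomials of degree at most $2D_N$. Constants may depend on $\eta$. Error terms in identities between random variables are measured in $\|\cdot\|$.

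A subscript $u,v$ indicates further conditioning on the whole signal. Under that law, $(P,Q)$ has density proportional to $e^{-H}$ with respect to Haar measure. We have $N/C\le|u|^2,|v|^2\le CN$. For all $u,v$ in balls of radius $C\sqrt N$, the matrix $Z$ is bounded, $|S|\le C\sqrt N$, and $\|\partial_u^2H\|_{\rm op}\le C$ by (17) below. Since $H$ is invariant under simultaneous rotations of the data and the signal,
$$L_AH=S\cdot Au,\qquad |L_A^2H|\le CN\|A\|_{\rm op}^2,\qquad\max_{P,Q}H-\min_{P,Q}H\le CN. \tag{7}$$

**Lemma 4.** *For continuous $\psi$ and $p$, we have $\langle\!\langle\mathcal D\psi,p\rangle\!\rangle=\langle\psi,p\rangle_\nu$. Consequently $\mathcal D\succeq0$, $\Gamma'=\Gamma>0$, and*
$$\frac{\Psi_a(\rho)}{1+\Psi_a(\rho)}=\frac1{\alpha_a}\inf_{\psi,\;t\in\mathbb R}\Big\{\langle\!\langle\mathbf 1_a-\mathcal D\psi,\mathbf 1_a-\mathcal D\psi\rangle\!\rangle+\langle\psi-t\mathbf 1_a,\rho(\psi-t\mathbf 1_a)\rangle_\nu\Big\}. \tag{8}$$
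*In particular, $\Psi_a$ is nonnegative, nondecreasing and bounded.*

*Proof.* Let $f=[X[p]]_{\mathsf u}$. Differentiating at fixed $(u,v)$ gives $\Omega f=Nf-\operatorname{Tr}(p_{\mathsf u}(\tilde Y)_{\mathsf{uu}})\,u+O(\sqrt N)$. Integration by parts and (7) give
$$\mathbb E\,u\cdot\Omega f=\mathbb E\big[|u|^2S\cdot f-(u\cdot S)(u\cdot f)\big].$$
Dividing by $N^2$ and using Lemma 3, we obtain $\langle\!\langle\mathcal D\mathbf 1_{\mathsf u},p\rangle\!\rangle=\int p_{\mathsf u}\,d\nu_{\mathsf u}$. The same holds for $\mathsf v$. The first claim follows because $X[\mathcal D\psi]=\sum_a\psi_a(\tilde Y)X[\mathcal D\mathbf 1_a]$.

Taking $p=\mathcal D\psi$ proves $\mathcal D\succeq0$. For $\psi=\mathbf 1_{\mathsf u}$ this choice gives $1+\Gamma=1+\Gamma'$. The choice $\psi=\mathbf 1_{\mathsf u}$, $p(y)=(0,y)$ gives $S\cdot Yv/N\to\lambda\alpha$, so $\Gamma>0$.

Expanding (8) and minimizing over $\psi$ leaves $1+t^2\rho_a-(1+t\rho_a)^2\mathcal E_a$. This is nonnegative for all $t$ and $\mathcal E_a>0$, which forces $\rho_a\mathcal E_a<1$. Its minimum is $1-\mathcal E_a/(1-\rho_a\mathcal E_a)=\Psi_a/(1+\Psi_a)$. Finally, the choices $\psi=t\mathbf 1_a$ bound (8) away from one, uniformly in $\rho$. ∎

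### B. Polynomials under the Planted Law

A polynomial of sublinear degree varies slowly, and it cannot put its mass on atypical data.

**Lemma 5.** *Let $F$ be a vector-valued polynomial of degree at most $2D_N$.*

*(a) $\|\nabla F\|_{u,v}=o(N)\|F\|_{u,v}$, uniformly over $|u|,|v|\le C\sqrt N$.*

*(b) For each deviation event $\mathcal B$ in Lemma 3, $\mathbb E[|F|^2\mathbf 1_{\mathcal B}]=o(1)\|F\|^2$.*

*Proof.* (a) Put $a_k=\|\nabla^kF\|_{u,v}^2$. Integration by parts and the first inequality in (3) give
$$a_{k+1}^2\le a_k(a_{k+2}+CNa_{k+1}).$$
The ratios $t_k=a_{k+1}/a_k$ therefore satisfy $t_{k+1}\ge t_k-CN$ while they are positive. So either $t_0\le CNk$ or $a_k/a_0\ge(t_0-CNk)^k$.

By (7), the density lies between $e^{-CN}$ and $e^{CN}$. The Casimir bound under Haar measure then gives $a_k/a_0\le e^{2CN}(4ND_N)^k$. With $k=\lceil\delta N\rceil$ we obtain
$$t_0\le CN\lceil\delta N\rceil+4e^{2C/\delta}ND_N .$$
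Since $\delta>0$ is arbitrary, $t_0=o(N^2)$.

(b) Let $A$ generate a unit-speed plane rotation. By (a), $\log\|F(e^{tA}\,\cdot)\|_{u,v}=\log\|F\|_{e^{tA}u,v}$ has derivative $o(N)$ in $t$. Hence $\|F\|_{u,v}$ changes by a factor $e^{o(N)}$ when $u$ and $v$ move on their spheres. Averaging the law of $(P,Q)$ over these spheres gives Haar measure, so $\|F\|_{u,v}=e^{o(N)}\|F\|_{\rm Haar}$. The same argument applies to $|F|^2$. By (4), $\mathbb E|F|^4\le e^{o(N)}\|F\|^4$, and Cauchy–Schwarz finishes the proof. ∎

We use (b) repeatedly to replace the bounded quantities of Lemma 3 by their limits.

For fixed $(u,v)$, the law of $(P,Q)$ is invariant under $(P,Q)\mapsto(KP,K'Q)$ with $K\in\mathbb O(u^\perp)$ and $K'\in\mathbb O(v^\perp)$. Let $\Omega_\perp$ and $\Pi=\Pi_{\mathsf u}$ be the operators of Section II for the group $\mathbb O(u^\perp)$, and define $\Pi_{\mathsf v}$ likewise. They are self-adjoint, but they depend on the signal. Lemma 2 applies to them if we freeze $(P,Q)$ and draw $K,K'$ at random.

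In contrast, the projection $\mathbb B$ for the full group $\mathbb O(N)$ does not depend on the signal, so it maps estimators to estimators. The next lemma relates the two. We write $f_\perp$ for the component of $f$ orthogonal to $u$.

**Lemma 6.** *For every $\mathbb R^N$-valued polynomial $f$ of degree at most $D_N$,*
$$\mathbb Bf=\Pi f_\perp+\frac{S\cdot f}{N}\,u+o(\|f\|). \tag{9}$$

*Proof.* Fix $(u,v)$, work in $\|\cdot\|_{u,v}$, and choose a basis with $e_0=u/|u|$. Below, $j$ and $k$ range over the other indices. By Lemma 5(a), the vector $(L_{j0}f_0)_j$ has norm $o(N)\|f\|$. Since $\Omega_\perp=N\Pi+O(D_N)$,
$$N^{-1}\Omega f=\Pi f_\perp+\ell(f_\perp)\,e_0+o(\|f\|),\qquad\ell(f_\perp)=\frac1N\sum_kL_{0k}f_k. \tag{10}$$
Apply the second inequality in (3) to the vector field $\sum_kf_kL_{0k}$. With (7) and Lemma 5(a), it gives
$$\ell(f_\perp)=\frac{|u|}{N}\,S\cdot f_\perp+o(\|f\|). \tag{11}$$
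In particular, $\ell$ and $B:=\Omega/N$ are bounded operators.

The commutation relations give $\ell(\Omega_\perp f_\perp)=(N-2)\ell(f_\perp)+G/N$, where $G=\sum_{j,k}L_{jk}L_{0j}f_k$. These $L_{jk}$ are skew-adjoint and $G$ is a polynomial, so
$$\|G\|^2=-\sum_{j,k}\langle L_{jk}G,L_{0j}f_k\rangle\le\sqrt2\,\|\nabla G\|\,\|\nabla f\|=o(N^2)\|G\|\,\|f\| .$$
Thus $\ell(\Pi f_\perp)=\ell(f_\perp)+o(\|f\|)$, and (10) yields $\|B^2-B\|_{\rm op}=o(1)$.

On the circle $|z-1|=1/2$, the identity $(z-B)(z-1+B)=z(z-1)-(B^2-B)$ gives
$$(z-B)^{-1}=\frac{z-1+B}{z(z-1)}+o(1).$$
Integrating around the circle shows that $\mathbb B=B+o(1)$. Now combine (10) and (11), and average over $(u,v)$. Since $u\cdot S/N\to0$, we may replace $S\cdot f_\perp$ by $S\cdot f$. ∎

For $\|f\|=1$, the lemma gives
$$u\cdot\mathbb Af=(u-S)\cdot f+o(\sqrt N),\qquad(\mathbb Af)_\perp=(1-\Pi)f_\perp+o(1). \tag{12}$$
Lemma 2(a), applied to a line, gives $u_U\cdot\Pi f_\perp=o(\sqrt N)$. Therefore
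$$S\cdot f=\frac{N}{|u_U|^2}\,u_U\cdot\mathbb Bf+o(\sqrt N). \tag{13}$$
Although $S$ is unobserved, $S\cdot f$ is thus close to an estimator of the same degree as $f$.

We now prove the following statements, and their versions for $v$, by induction on $D\le D_N$.

- $(\mathrm A_D)$: If $|J|\le2D_N-D$, every polynomial $h$ of degree at most $D$ with $\mathbb Bh=0$ satisfies $\|u\cdot h\|^2\le\rho_{\mathsf u}N\|h_\perp\|^2$.
- $(\mathrm B_D)$: If $|J|\le2D_N-D+1$, every $W$-valued polynomial $f$ of degree at most $D$ satisfies $\|S\cdot f\|^2\le r_{\mathsf u}n\|f\|^2$.

### C. The Matrix Step

**Proposition 1.** *For all large $N$ and all $0\le D\le D_N$, $(\mathrm A_{D-2})$ for both signals implies $(\mathrm B_D)$.*

*Proof.* By (6) and (8), there are a continuous $\psi$ and $t\in\mathbb R$ for which the braces in (8), with $a=\mathsf u$, are less than some $\theta<r_{\mathsf u}/(1+r_{\mathsf u})$. Put $\chi=\psi-t\mathbf 1_{\mathsf u}$ and $y=X[\mathbf 1_{\mathsf u}-\mathcal D\psi]$. By Lemma 3, on typical data,
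$$u=y+t(u-S_{\mathsf u})+\chi_{\mathsf u}(\tilde Y)(u-S_{\mathsf u})+\chi_{\mathsf v}(\tilde Y)(v-S_{\mathsf v})+o(\sqrt N). \tag{14}$$

Let $f$ be $W$-valued with $\|f\|=1$ and $\deg f\le D$. Set $b=\mathbb Bf$. By (9) and Lemma 2(a),
$$u\cdot b=S\cdot f+o(\sqrt N),\qquad\|b\|^2\le\frac nN+\frac{\|S\cdot f\|^2}{N}+o(1). \tag{15}$$
Since $\mathbb Ab=0$, (12) gives $(u-S)\cdot b=o(\sqrt N)$.

Let $b_a=[\chi_a(\tilde Y)b]_a$. The vectors $P^\top b_{\mathsf u}$ and $Q^\top b_{\mathsf v}$ are obtained from $P^\top b$ by matrices that depend only on $\sigma$. By Lemma 1 they have degree at most $D-1$, and $\mathbb Ab_{\mathsf u}$ and $\mathbb Ab_{\mathsf v}$ have degree at most $D-2$. Here $\mathbb A$ refers to $P$ and to $Q$, respectively.

Put $d_a=(1-\Pi_a)(b_a)_\perp$. Take the scalar product of (14) with $b$, and apply (12) and $(\mathrm A_{D-2})$ to the last two terms. This gives
$$\|S\cdot f\|\le\|y\cdot b\|+\sqrt{\rho_{\mathsf u}N}\,\|d_{\mathsf u}\|+\sqrt{\rho_{\mathsf v}M}\,\|d_{\mathsf v}\|+o(\sqrt N).$$
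By Lemma 5(b), we may replace $y$ by zero whenever $|y|^2/N$ exceeds its limit by a small fixed amount. Since $d_a$ is an orthogonal projection of $b_a$, the three main terms add up to $\langle b,q\rangle$, where
$$q=\frac{y\cdot b}{\|y\cdot b\|}\,y+\sqrt{\rho_{\mathsf u}N}\,\chi_{\mathsf u}(\tilde Y)\frac{d_{\mathsf u}}{\|d_{\mathsf u}\|}+\sqrt{\rho_{\mathsf v}M}\,\chi_{\mathsf v}(\tilde Y)\frac{d_{\mathsf v}}{\|d_{\mathsf v}\|}.$$
Terms with zero denominator are omitted.

By Lemma 2(b), the sum of the last two terms has squared norm at most $N\langle\chi,\rho\chi\rangle_\nu+o(N)$. The same lemma, with the rank-one matrix $N^{-1}(\chi_a(\tilde Y)y)(\chi_a(\tilde Y)y)^\top$, shows that their inner products with the first term are $o(N)$. Hence $\|q\|^2\le\theta N$ for large $N$.

It follows that $\|S\cdot f\|^2\le\theta N\|b\|^2+o(N)$. Inserting (15), we obtain
$$\|S\cdot f\|^2\le\frac{\theta}{1-\theta}\,n+o(N)\le r_{\mathsf u}n ,$$
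because $n/N\to\eta>0$. ∎

### D. The Scalar Step

Statement $(\mathrm B_D)$ bounds the Fisher information that degree $D$ can extract about one coordinate. We extend it to all orders, in the spirit of the Bhattacharyya bounds [21], and deduce a comparison with a scalar Gaussian channel. Put $\bar r=\min(r_{\mathsf u},\Gamma)$ and
$$\theta(\beta)=1+\beta^2\bar r-(1+\beta\bar r)^2\,\mathsf{mmse}_{\mathsf u}(\bar r).$$

**Proposition 2.** *Fix $\beta\in\mathbb R$. Suppose that $D\le D_N$, that $(\mathrm B_D)$ holds, and that $|J|\le2D_N-D$. Let $f$ be an $\mathbb R^N$-valued polynomial of degree at most $D$ with $\|f\|=1$, and let $g=u\cdot f/\sqrt N$. Then*
$$N^{-1/2}\,\mathbb E\big[g\,(u-\beta S)\cdot f\big]\le\big(\sqrt{\theta(\beta)}+C_1\eta^{1/4}\big)\|g\|+o(1),$$
*where $C_1$ does not depend on $\eta$.*

*Proof.* It suffices to prove the bound along a subsequence of any sequence of admissible choices. We may thus assume $\|g\|\to\gamma$. Since $|g|\le C|f|$, Lemma 5(b) also controls deviation events under the weight $g^2$.

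*1) Tensorization.* Condition on one more entry of $u$, and let $T$ be a $W^{\otimes k}$-valued polynomial of degree at most $D$. Contract its last index with $S$. By (13) and $(\mathrm B_D)$, the result is within $o(\sqrt N)\|T\|$ of a polynomial tensor of degree at most $D$ and norm at most $(\sqrt{r_{\mathsf u}n}+o(\sqrt N))\|T\|$.

Iterate this $k$ times, using $|S|\le C\sqrt N$ on the errors. Let $\hat S$ be the unit vector along $\mathrm{Proj}_WS$, and put $\varrho=\sqrt{\bar r/\Gamma}$. By Lemma 3, for fixed $k$,
$$\|\hat S^{\otimes k}\cdot T\|\le(\varrho^k+o(1))\|T\|. \tag{16}$$
When $r_{\mathsf u}\ge\Gamma$, this is just Cauchy–Schwarz.

*2) A limiting functional.* Let $I$ be the set of unrevealed indices of $u$. Let $x\sim\pi_{\mathsf u}$ and $z\sim\mathcal N(0,1)$ be independent. For Lipschitz $\varphi(x,z)$, define
$$\Lambda(\varphi)=N^{-1/2}\sum_{i\in I}\mathbb E\big[gf_i\,\varphi(u_i,S_i/\sqrt\Gamma)\big].$$
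Cauchy–Schwarz and Lemma 3 give $|\Lambda(\varphi)|\le\gamma\|\varphi\|_{L^2}+o(1)$. Along a subsequence, $\Lambda(\varphi)\to\mathbb E[\zeta\varphi]$ for all Lipschitz $\varphi$, for some $\zeta(x,z)\in L^2$.

The revealed indices have density $\eta+o(1)$, and $x-\beta\sqrt\Gamma z$ has a finite fourth moment. By the same argument, they contribute at most $C_1\eta^{1/4}\gamma+o(1)$. It remains to prove
$$\mathbb E[\zeta\,(x-\beta\sqrt\Gamma z)]\le\gamma\sqrt{\theta(\beta)}.$$

*3) The function $\zeta$ depends only on $\sqrt\Gamma x+z$.* Let $\varphi$ be bounded and Lipschitz, and put $\bar\varphi=\mathbb E[\varphi\mid\sqrt\Gamma x+z]$. This function is also bounded and Lipschitz, because $x$ is bounded.

In the $i$th term of $\Lambda(\varphi-\bar\varphi)$, replace $g$ by $g_i=g-u_if_i/\sqrt N$. The total error is $O(1/N)$. Now condition on everything except $u_i$, which fixes $g_if_i$. By the definition of $\epsilon_i$ and the identity $\Gamma'=\Gamma$, there is a number $s$, independent of $u_i$, such that
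$$S_i=s-\Gamma u_i+O(\epsilon_i),\qquad -H=\text{const}+su_i-\tfrac12\Gamma u_i^2+O(\epsilon_i).$$
Up to $O(\epsilon_i)$, the conditional law of $u_i$ is therefore the law of $x$ given $\sqrt\Gamma x+z=s/\sqrt\Gamma$. The conditional mean of $\varphi-\bar\varphi$ is then $O(\epsilon_i)$. Cauchy–Schwarz and part 4 of Lemma 3 give $\Lambda(\varphi-\bar\varphi)\to0$, which proves the claim.

*4) The function $\zeta$ is smoothed in $z$.* Let $\mathrm h_k$ be the orthonormal Hermite polynomials. Let $\mathcal T$ multiply the $k$th Hermite component in $z$ by $\varrho^k$. We claim that, for bounded Lipschitz $\varphi$,
$$|\mathbb E[\zeta\varphi]|\le\gamma\|\mathcal T\varphi\|_{L^2}.$$

For $i\in I$, let $\xi_i$ be the unit vector along $e_i-u_iu_U/|u_U|^2$. It is orthogonal to $u$ and to $W$, and $\sum_i\xi_i\xi_i^\top\preceq C$. Since $u_U\cdot S/N\to0$, we may replace $S_i$ by $\xi_i\cdot S$ in $\Lambda(\varphi)$.

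Let $w$ be an independent standard Gaussian vector in $W$. Let $R_i$ be the plane rotation by $\pi/2$ that takes $\xi_i$ to $w/|w|$. For a function $F$, write $F^{(i)}(P,Q)=F(R_i^{-1}P,Q)$. The rotation fixes $u$, so it preserves the law. The $i$th term of $\Lambda(\varphi)$ becomes
$$\mathbb E\Big[g^{(i)}f_i^{(i)}\,\varphi\Big(u_i,\frac{w\cdot S}{\sqrt\Gamma\,|w|}\Big)\Big].$$

For fixed $(u,v)$, the group $\mathbb O(u^\perp)$ acts unitarily. If $A_i$ is the generator of $R_i$, then $\|g^{(i)}-g\|_{u,v}\le\frac\pi2\|L_{A_i}g\|_{u,v}$. Averaging over $w$ and using the Casimir bound for this group gives
$$\sum_{i\in I}\|g^{(i)}-g\|^2\le\frac Cn\,ND_N\|g\|^2=o(N).$$
We may therefore replace $g^{(i)}$ by $g$.

By Lemma 3, we may also replace the second argument of $\varphi$ by $w\cdot\hat S$. Expand $\varphi(x,z)=\sum_k\varphi_k(x)\mathrm h_k(z)$ and truncate at $k_0$. Since $\varphi$ is Lipschitz and $w$ is independent of $g$, this costs $O(k_0^{-1/2})$.

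Now condition on $u_i$, so that $R_i$ is a known function of $w$. The Hermite expansion of $f_i^{(i)}$ in $w$ provides tensors $T_{i,k}\in W^{\otimes k}$ with
$$\mathbb E_w\big[f_i^{(i)}\,\mathrm h_k(w\cdot\hat S)\big]=\hat S^{\otimes k}\cdot T_{i,k},\qquad\sum_k|T_{i,k}|^2=\mathbb E_w|f_i^{(i)}|^2 .$$
These tensors are polynomials of degree at most $D$ in $(P,Q)$, so (16) applies. The conditional value of the $i$th term is thus at most
$$\mathbb E[g^2\mid u_i]^{1/2}\;\mathbb E[f_i^2\mid u_i]^{1/2}\Big(\sum_k\varrho^{2k}\varphi_k(u_i)^2+o(1)\Big)^{1/2}$$
in absolute value. Average over $u_i$, sum over $i$, and apply Cauchy–Schwarz. The empirical law of the $u_i$ tends to $\pi_{\mathsf u}$, so letting $N\to\infty$ and then $k_0\to\infty$ proves the claim.

*5) Conclusion.* By step 4 and the Riesz representation theorem, $\zeta=\mathcal T\zeta'$ with $\|\zeta'\|_{L^2}\le\gamma$. By step 3, $\zeta=\zeta_0(\sqrt\Gamma x+z)$ for some function $\zeta_0$. The operator $\mathcal T$ maps $e^{t\sqrt\Gamma z-t^2\Gamma/2}$ to $e^{t\sqrt{\bar r}z-t^2\bar r/2}$. Hence, for almost every $x$ and all $t$,
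$$\mathbb E_z\,\zeta'(x,z+t\sqrt{\bar r})=\mathbb E_z\,\zeta_0\big(\sqrt\Gamma(x+t)+z\big).$$
The functions $\zeta'(x,\,\cdot-\sqrt{\bar r}x)$ therefore have the same Gaussian convolution for almost every $x$. By uniqueness of the Laplace transform they coincide. So $\zeta'$ is a function of $\sqrt{\bar r}x+z$, and
$$\mathbb E[\zeta\,(x-\beta\sqrt\Gamma z)]=\mathbb E[\zeta'\,(x-\beta\sqrt{\bar r}z)]\le\gamma\,\big\|\mathbb E[x-\beta\sqrt{\bar r}z\mid\sqrt{\bar r}x+z]\big\|_{L^2}.$$
The variable $x-\beta\sqrt{\bar r}z$ has second moment $1+\beta^2\bar r$ and mean conditional variance $(1+\beta\bar r)^2\mathsf{mmse}_{\mathsf u}(\bar r)$. The last norm is therefore $\sqrt{\theta(\beta)}$. ∎

### E. Final Steps

*Proof of Theorem 2.* Assume $\varepsilon\le1$. The function $\theta$ has a minimizer $\beta_*$. By (6) and monotonicity,
$$\theta(\beta_*)=\frac{\Phi_{\mathsf u}(\bar r)}{1+\Phi_{\mathsf u}(\bar r)}<\frac{\rho_{\mathsf u}}{1+\rho_{\mathsf u}},\qquad\theta(0)\le m_{\mathsf u}.$$
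Choose $\eta$ so small that
$$\theta_1:=\big(\sqrt{\theta(\beta_*)}+C_1\eta^{1/4}\big)^2<\frac{\rho_{\mathsf u}}{1+\rho_{\mathsf u}},\qquad\big(\sqrt{\theta(0)}+C_1\eta^{1/4}\big)^2<m_{\mathsf u}+\frac\varepsilon4,$$
and likewise for $v$.

Suppose that $(\mathrm B_D)$ holds. Let $\deg h\le D$, $\|h\|=1$ and $\mathbb Bh=0$. By (9), $S\cdot h=o(\sqrt N)$. Proposition 2 with $\beta=\beta_*$ gives $\|u\cdot h\|^2/N\le\theta_1+o(1)$. Since $\|h_\perp\|^2=1-\|u\cdot h\|^2/N+o(1)$, statement $(\mathrm A_D)$ follows for large $N$.

We have shown $(\mathrm A_{D-2})\Rightarrow(\mathrm B_D)\Rightarrow(\mathrm A_D)$ for all $N$ beyond a threshold that does not depend on $D$. The strict inequalities in (6) absorb the errors at each step, so each step returns the same constants $r,\rho$. The statements are trivial for negative degree, and induction gives $(\mathrm B_{D_N})$.

Proposition 2 with $\beta=0$ now gives the two vector inequalities with $\varepsilon/4$ in place of $\varepsilon$. They hold even after conditioning on $D_N$ further entries.

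For the matrix inequality, sample $j_1,\dots,j_{D_N}$ independently and uniformly from $\{1,\dots,M\}$, and set
$$f=\frac{M}{D_N}\sum_lv_{j_l}Fe_{j_l}.$$
On average over the sample, $\|f-Fv\|^2\le CM\|F\|^2/D_N=o(M)\|F\|^2$. Once the entries $v_{j_l}$ are revealed, $f$ is a polynomial of degree at most $D_N$. Apply the inequality for $u$ to $f$, and the inequality for $v$ to each row of $F$. This gives
$$\|u^\top Fv\|^2\le\big[(m_{\mathsf u}+\tfrac\varepsilon4)(m_{\mathsf v}+\tfrac\varepsilon4)+o(1)\big]NM\|F\|^2. \qquad∎$$

*Proof of Theorem 1.* For every $\tau>0$, the limit of (5) satisfies (6). Choose $\tau$ small and apply Theorem 2 with a small tolerance. For $\Xi\in\mathcal G_N$ and degree $o(N)$, we obtain $\|u^\top Fv\|^2\le\bar mNM\|F\|^2$ with $\bar m=m_{\mathsf u}^{\rm alg}m_{\mathsf v}^{\rm alg}+\varepsilon/2$. Hence
$$\|uv^\top-F\|^2\ge(1-o(1))NM-2\sqrt{\bar mNM}\,\|F\|+\|F\|^2\ge(1-\bar m-o(1))NM .$$
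The error is nonnegative off $\mathcal G_N$, so the same bound holds after averaging over $\Xi$. The vector bounds follow in the same way.

If no constant $c$ worked, there would be counterexamples in dimensions $N_k\to\infty$, with degree at most $N_k/k$ and side information $1/k\le\eta$. This contradicts the bound just proved for every sequence $D_N=o(N)$. ∎

## VI. Conclusion and Future Work

Under (M1) and (M2), the fixed point selected by the OAMP state evolution limits all polynomials in the singular vectors up to a degree proportional to $N$, even when the singular values may be processed without restriction. The hard phases predicted in [1] are therefore hard at linear degree whenever these assumptions hold.

Several questions remain. Our constant $c$ is not explicit, and we have not shown that a larger linear degree attains the Bayes error. The proof uses bounded priors, so the Gauss–Bernoulli prior in the examples of [1] is covered only after truncation. It also uses a smooth noise density, and does not cover deterministic noise spectra or potentials that are singular at the origin. Spikes of higher rank are a further natural direction.

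## References

[1] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, and H. Zhang, "Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise," arXiv:2610.16797, 2026.

[2] H. Chen, S. Liu, and J. Ma, "Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models," arXiv:2512.19334, 2025.

[3] L. Miolane, "Fundamental limits of low-rank matrix estimation: the non-symmetric case," arXiv:1702.00473, 2017.

[4] J. Barbier, F. Camilli, M. Mondelli, and M. Sáenz, "Fundamental limits in structured principal component analysis and how to reach them," *Proc. Natl. Acad. Sci.*, vol. 120, 2023.

[5] J. Barbier, F. Camilli, M. Mondelli, and Y. Xu, "Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise," arXiv:2405.20993, 2024.

[6] R. Dudeja, S. Liu, and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081, 2024.

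[7] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[8] S. B. Hopkins, "Statistical inference and the sum of squares method," Ph.D. thesis, Cornell University, 2018.

[9] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[10] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," *Probab. Theory Related Fields*, vol. 191, 2025.

[11] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," in *Proc. STOC*, 2025.

[12] Z. Li, "Almost sharp equivalence between approximate message passing and low-degree polynomials," arXiv:2609.06988, 2026.

[13] D. Fu, C. Jones, Y. Sohn, and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830, 2026.

[14] X. Chen and S. Li, "Low-degree hardness rules out eigenvalue tests but not eigenvector tests," arXiv:2611.34728, 2026.

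[15] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.

[16] M. Nazarov, "Young's orthogonal form for Brauer's centralizer algebra," *J. Algebra*, vol. 182, 1996.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[19] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[21] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[22] R. Bhatia, *Matrix Analysis*. Springer, 1997.

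## Appendix A: Proof of Lemma 2

Let $1\le D=o(m)$ bound all degrees that occur. Under Haar measure, $\Omega$ is self-adjoint and $\Omega=m\Pi+O(D)$.

(a) Enlarge $E$ if necessary so that $\dim E>2D+2$. For $E$-valued $f$, the form $\langle f,\Omega f\rangle$ equals that of the contraction operator of $\mathbb O(E)$. It is therefore at most $(\dim E+D)\|f\|^2$. Hence $\|\Pi\,\mathrm{Proj}_E\|_{\rm op}^2\le\dim E/m+o(1)$, and we take the adjoint.

(b) Put $b_1=K^\top h$ and $b_2=K'^\top h'$. Let $\hat\Omega,\hat\Pi$ and $\hat\Omega',\hat\Pi'$ be the operators attached to the variables $K^\top$ and $K'^\top$. The Casimir operator is invariant under transposition, so (2) gives
$$\hat\Omega b_1=K^\top(m-1-\Omega)h .$$
Thus $\hat\Pi b_1=b_1$, and likewise $\hat\Pi'b_2=b_2$. Part (a), applied to both $E$ and $E^\perp$, gives
$$\|\mathrm{Proj}_Eb_1\|^2=(\dim E/m+o(1))\|b_1\|^2.$$
A symmetric matrix between $0$ and $I$ is a convex combination of projections. This proves the claim for the diagonal blocks of $G$.

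A contraction from $\mathbb R^m$ to $\mathbb R^{m'}$ is a convex combination of isometries. For the off-diagonal block, we may therefore assume $\mathbb R^m\subset\mathbb R^{m'}$ and bound $\langle b_1,b_2\rangle$. Let $\mathbb O(m)$ act on $K^\top$ and $K'^\top$ simultaneously. The spectral bound for this action gives
$$\langle b_1,\hat\Omega b_1\rangle+\langle b_1,\hat\Omega'b_1\rangle\le(m+D)\|b_1\|^2 .$$
The first term is at least $(m-1-D)\|b_1\|^2$. Hence $\|\hat\Pi'b_1\|=o(\|b_1\|)$, and $\langle b_1,b_2\rangle=\langle\hat\Pi'b_1,b_2\rangle=o(\|b_1\|\,\|b_2\|)$. ∎

## Appendix B: Proof of Lemma 3

We first work without conditioning. Each limit below holds with exponentially small deviation probabilities.

*Part 1.* Fix $u,v$ and the singular values of $Z$, with $\|Z\|_{\rm op}\le C_0$. Then $Z$ has independent Haar factors. On each connected component, a $C$-Lipschitz function of these factors deviates from its mean by $\delta$ with probability at most $2e^{-N\delta^2/C'}$ [18, Sec. 4.4]. Together with (M1) and (M2), this gives, for each $k\ge0$,
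$$\frac{u^\top\tilde Z^ku}N\to\int z^kd\nu_{\mathsf u},\quad\frac{v^\top\tilde Z^kv}N\to\int z^kd\nu_{\mathsf v},\quad\frac{u^\top\tilde Z^kv}N\to0,\quad\frac1N\sum_{i\le N}\Big((\tilde Z^k)_{ii}-\int z^kd\nu_{\mathsf u}\Big)^2\to0 .$$
We have $\tilde Y=\tilde Z+\frac\lambda N(uv^\top+vu^\top)$. So the normalized quadratic forms of $\tilde Y^k$ in $u,v$ are polynomials in the first three families, and the normalized block traces change by $O(1/N)$. Polynomial approximation proves part 1.

*Part 2.* We have $S=\lambda\omega(\tilde Z)v$, which gives the last two limits. Let $E_Y$ and $E_Z$ be the spectral resolutions of $\tilde Y$ and $\tilde Z$. Then
$$\omega(\tilde Y)-\omega(\tilde Z)=\iint\omega^{[1]}(y,z)\,E_Y(dy)\,(\tilde Y-\tilde Z)\,E_Z(dz).$$
Apply this identity to $v$ and use the limits above. They hold uniformly over the compact family of functions $\omega^{[1]}(y,\cdot)$. We obtain
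$$S=\lambda\omega(\tilde Y)v-(\mathcal D_{\mathsf{uu}}(\tilde Y)-1)u+o(\sqrt N),$$
which is the first limit.

*Part 3.* Given $u$, $v$, $|S|$ and $u\cdot S$, the vector $S_\perp$ is uniform on a sphere in $u^\perp$. Hence $S$ can be coupled within $o(\sqrt N)$ to $\sqrt\Gamma$ times a standard Gaussian vector independent of $u$. The claims follow from the exponential law of large numbers.

*Part 4.* For a unit vector $e\in\mathbb R^N$, the Daleckii–Krein formula [22] gives
$$e^\top(\partial_u^2H)e=\frac{\lambda^2}N\iint\omega^{[1]}(z,z')\Big[e^\top E_Z(dz)e\;v^\top E_Z(dz')v+e^\top E_Z(dz)v\;e^\top E_Z(dz')v\Big]. \tag{17}$$
This expression is bounded. Take $e=e_i$ and approximate $\omega^{[1]}$ uniformly by polynomials. The first term tends to $\Gamma'$ on average over $i$. The second vanishes on average, because $\sum_i(\tilde Z^kv)_i^2=O(N)$. Varying $u_i$ changes $\tilde Z$ by $O(N^{-1/2})$ in operator norm, so the limit is uniform in $u_i$.

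*Conditioning.* By uniform approximation, countably many test functions and tolerances suffice. Let the $l$th deviation event have probability at most $e^{-2c_lN}$ for large $N$. Define $\mathcal G_N$ by requiring $\|Y\|_{\rm op}\le C$ and conditional probability at most $e^{-c_lN}$ for all $l\le l_N$. If $l_N\to\infty$ slowly enough, Markov's inequality gives $\mathbb P(\Xi\in\mathcal G_N)\to1$.

Finally, change the entries in $J$ while keeping $Y$ fixed. Then $u$ and $v$ move by $o(\sqrt N)$, and $Z$ moves by $o(1)$ in operator norm. Hence $S$ moves by $o(\sqrt N)$, every listed quantity moves by $o(1)$, and $H$ moves by $o(N)$. The probability of a deviation $2\delta$ under any one assignment of these entries is thus at most $e^{o(N)}$ times the probability of a deviation $\delta$ under any other. Averaging over the other assignment completes the proof. ∎

## Appendix C: Proof of Corollary 1

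For small $\lambda$, the matrix $\mathcal D(y)=I+O(\lambda)$ is invertible on $[-C_0-1,C_0+1]$, and this interval typically contains the spectrum of $\tilde Y$. The required smallness does not depend on the priors. In (8), take $t=0$ and $\psi=\mathcal D^{-1}\mathbf 1_a$ on this interval. The first term vanishes, so $\Psi_a(\rho)\le C_2\max(\rho_{\mathsf u},\rho_{\mathsf v})$ for small $\rho$.

For centered priors, $\mathsf{mmse}_a(s)=1-s+o(s)$, so $\Phi_a(s)=o(s)$. For small $\tau$, the recursion (5) therefore stays below $(1+2C_2)\tau$. Hence $m_{\mathsf u}^{\rm alg}=m_{\mathsf v}^{\rm alg}=0$, and Theorem 1 gives the lower bound.

Now let both priors put mass $\kappa/2$ on each of $\pm\kappa^{-1/2}$ and the remaining mass at zero. Consider pairs $(x,x')\in\mathbb R^N\times\mathbb R^M$ of unit vectors whose nonzero entries have equal magnitude and occupy at most a fraction $2\kappa$ of the coordinates. There are at most $e^{hN}$ such pairs, where $h\to0$ as $\kappa\to0$. With high probability they include $(u/|u|,v/|v|)$.

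Rotational invariance, concentration on the sphere and a union bound give $\max|x^\top Zx'|\le C\sqrt h$ with high probability, where $C$ does not depend on $\kappa$. A pair maximizing $x^\top Yx'$ then satisfies
$$\frac{(x\cdot u)(x'\cdot v)}{|u||v|}\ge1-\frac{C\sqrt h}{\lambda}.$$
The estimator $\sqrt{NM}\,xx'^\top$ has bounded normalized loss, so its normalized error is at most $C\sqrt h/\lambda+o(1)$. This is below $\varepsilon$ when $\kappa$ is small. ∎
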